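# The minimax ordering error of active preference learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When items are ordered from noisy pairwise comparisons, the annotation budget limits how accurate the ordering can be. Bergström et al. (2024) bounded the ordering error of a logistic model with $d$ attributes in terms of a margin $\Delta_*$, and asked for matching upper and lower bounds under a fixed budget. We give such bounds in the minimax sense. For $n$ items, $T$ comparisons and $s=T\Delta_*^2/d$, the optimal expected Kendall error is of order $\min\{1,e^{-\Theta(s)}/(n\sqrt s)\}$. Above this level, the optimal probability of an error of at least $\epsilon$ has exponent of order $T\Delta_*^2(1/d+n\epsilon+n^2\epsilon^2)$. One algorithm attains both rates at every budget. It does not know $\Delta_*$ and needs no bound on the parameter, the attributes or the Fisher information. We also show that the optimal large-budget error exponent is $(8+o(1))\Delta_*^2/d$ as $d\to\infty$, at least four times what a fixed schedule can guarantee.

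## 1 Introduction

A pairwise comparison is easy to make but reveals at most one bit. Item attributes let a learner share that bit among many pairs, and active sampling lets it choose which bit to request. How accurate an ordering can a given number of comparisons then provide?

Bergström et al. (2024) studied this question for the linear Bradley–Terry model. Their main theorem bounds the probability that the maximum likelihood ordering inverts a fraction $\epsilon$ of the pairs, and it motivates their algorithm GURO. The bound depends on the collected data, so it does not by itself give a rate for any learner. It applies only when $T\ge d^2n$, its exponent does not grow with $\epsilon$, and its constants depend on norm and eigenvalue assumptions. The authors left open both an algorithm-specific upper bound and a matching lower bound.

**Contributions.** We prove upper and lower bounds on the mean and the tail of the ordering error. They agree up to universal constants in the prefactor and the exponent. We also identify the leading constant of the large-budget exponent in high dimension (Section 4). The upper bounds come from algorithms that first locate items of similar score and then compare those items. The polynomial rate extends to unseen items (Section 5). Finally, we show that neither non-adaptive sampling nor GURO attains the optimal rates (Section 6).

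## 2 Ordering items on a fixed budget

There are $n\ge2$ items with known attributes $x_i\in\mathbb R^d$ and distinct unknown scores $y_i=\theta_*^\top x_i$. Let $r_i$ be the rank of item $i$, and put $z_{ij}=x_i-x_j$. By restricting to the span of the attributes, we may assume $d\le n$.

The learner adaptively requests at most $T$ comparisons. Given the past, item $i$ beats item $j$ with probability
$$p_{ij}=\sigma(\theta_*^\top z_{ij}),\qquad \sigma(u)=1/(1+e^{-u}).$$
Comparing an item with itself means tossing a fair coin. The learner returns a comparison function $h$ that orients every pair. The *ordering error* $R(h)$ is the fraction of the $\binom n2$ pairs oriented incorrectly.

We use the margin of Bergström et al.,
$$\Delta_*=\min_{i\ne j}\frac{|p_{ij}-1/2|}{|r_i-r_j|},$$
and write $s=T\Delta_*^2/d$. Since $0<p_{ij}<1$ and $\dot\sigma\le1/4$,
$$\Delta_*<\frac1{2(n-1)}\le\frac1n,\qquad |y_i-y_j|\ge4\Delta_*|r_i-r_j|. \tag{1}$$
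Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

## 3 Related work

**Contextual preference learning.** The closest result is Theorem 1 of Bergström et al. (2024), discussed in Section 4. For parameters and attributes in the unit ball, Mukherjee et al. (2024) bound the probability of inverting a pair by $\exp(d-cT(y_i-y_j)^2/d)$, using a non-adaptive design and the estimator of Zhu et al. (2023). This is informative only when $T\gtrsim d^2$. Thekumparampil et al. (2025) extend the design approach to a large common pool.

The fixed-design intervals of Jun et al. (2021) avoid the additive $d$, after a burn-in governed by the Fisher information. Zhao and Jun (2026) use them to obtain instance-dependent bounds for orienting all pairs at fixed confidence. Their warm-up costs at least of order $d^2/\min_{ij}\dot\sigma(y_i-y_j)$, which is exponential in the score range. Our bounds have no burn-in, do not depend on this range, and cover approximate orderings.

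**Ranking without attributes.** Chen et al. (2022) found a transition from a polynomial to an exponential minimax Kendall error, for passive comparisons of items with roughly even score spacing. We borrow their idea of grouping similar items before estimating. Our groups must be useful even when most items have never been compared, and the spacing may be very uneven.

**Bandits.** Exact ordering is a sign identification problem, related to thresholding bandits (Locatelli et al., 2016) and their linear version (Wu et al., 2024). Balagopalan et al. (2026) convert fixed-confidence best-arm identification into fixed-budget identification at a logarithmic cost. We argue directly and lose no logarithms.

## 4 How good an ordering can $T$ comparisons give?

Our main algorithm, BASO, is defined in Section 5. It combines a coarse comparison function $h_1$ with a fine one, $h_2$. We first state their separate guarantees. All proofs are in the appendices.

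Call the scores *$(\nu,\gamma)$-spread* if, for every $v\ge0$, each item has at most $n(\nu+\gamma v)$ other items within score distance $v$. By (1), this always holds with $\nu=0$ and $\gamma=1/(2n\Delta_*)\ge1/2$.

**Lemma 1 (Coarse ordering).** *If the scores are $(\nu,\gamma)$-spread, then for every $t\ge0$, with probability at least $1-2e^{-t}$,*
$$R(h_1)\le C\nu+C(1+\gamma)\sqrt{(d+t)/T}.$$

**Lemma 2 (Fine ordering).** *There are universal constants $C_0,c_0>0$ such that, if $s\ge C_0$, then $\mathbb E\min\{nR(h_2),1\}\le C_0e^{-c_0s}$ and*
$$P(nR(h_2)\ge u)\le C_0e^{-c_0T\Delta_*^2u}\qquad\text{for } C_0e^{-c_0s}\le u\le1.$$

Together they give our main result.

**Theorem 1 (Upper bound on the ordering error).** *There are universal constants $C,c>0$ with the following property. For all attributes, all $\theta_*$ with distinct scores and all $T\ge1$, the output of BASO satisfies*
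$$\mathbb E R(h)\le\epsilon_T:=\frac{Ce^{-cs}}{n\sqrt s}.$$
*Moreover, for every $\epsilon\ge\epsilon_T$,*
$$P(R(h)\ge\epsilon)\le C\exp\Big(-cT\Delta_*^2\Big(\frac1d+n\epsilon+n^2\epsilon^2\Big)\Big).$$

Only the constants in this statement can be improved.

**Theorem 2 (Matching lower bound).** *Let $2\le d\le n$, $0<\Delta\le1/(4n)$, $T\ge1$ and $\bar s=T\Delta^2/d$. Fix any learner.*

*(a) On some instance with $\Delta_*\ge\Delta$,*
$$\mathbb ER(h)\ge c\min\Big\{1,\frac{e^{-C\bar s}}{n\sqrt{\bar s}}\Big\}.$$

*(b) For each $0<\epsilon\le1/32$, on some instance with $\Delta_*\ge\Delta$,*
$$P(R(h)\ge\epsilon)\ge\frac14\exp\Big(-CT\Delta^2\Big(\frac1d+n\epsilon+n^2\epsilon^2\Big)\Big).$$

*In these instances all score differences are at most $5/4$.*

Thus allowing an unbounded score range changes only the constants in the minimax rates.

To compare with Bergström et al., let $\theta_T$ be the maximum likelihood estimate and $\tilde{\mathbf H}$ the observed Fisher information divided by $T$. Put
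$$U=\max_{i,j}\|z_{ij}\|^2_{\tilde{\mathbf H}^{-1}},\qquad V=\max_{i,j}\dot\sigma(\theta_T^\top z_{ij})^2\|z_{ij}\|^2_{\tilde{\mathbf H}^{-1}}.$$
Their bound on $P(R\ge\epsilon)$ is of order
$$\frac{dT}{\epsilon n}\Big(e^{-T\Delta_*^2/(8dC_1V)}+e^{-T\Delta_*/(dC_1U)}\Big),$$
provided both exponentials are at most $1/(4dT)$. Here $C_1\ge3$ depends on their norm and eigenvalue bounds.

If $z_t$ is the attribute difference queried in round $t$, every history satisfies $T^{-1}\sum_t\dot\sigma(\theta_T^\top z_t)\|z_t\|^2_{\tilde{\mathbf H}^{-1}}=d$. Hence $U\ge4d$, and their condition forces $T\ge d^2n$. Also $V\ge d\dot\sigma(B)$ if the fitted logits are bounded by $B$. For constant $B$ and $\Delta_*\asymp1/n$, the comparison is as follows.

| | Bergström et al., any sampling rule | Theorem 1 |
|---|---|---|
| Budget for error $\epsilon\ge1/n$ with probability $1-\delta$ | $\Omega(d^2n^2)$ | $O((d+\log(1/\delta))/\epsilon^2)$ |
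| Tail exponent | $O(T/(d^2n^2))$ | $\Theta\big(T(\frac1{dn^2}+\frac\epsilon n+\epsilon^2)\big)$ |
| Tail prefactor | order $dT/(\epsilon n)$ | constant |

Our bound is for a specific learner and is optimal in the worst case. When logits are large and $V$ is very small, a design-dependent bound can be smaller on an individual instance.

For large budgets we can also identify the constant. Let $\mathcal R_T$ be the minimax value of $\mathbb ER(h)$ over instances with $n$ items, $d$ attributes and $\Delta_*\ge\Delta$.

**Theorem 3 (Sharp exponent).** *Let $d\ge125$, $n\ge2d$ and $0<\Delta\le1/(4n)$. Then*
$$(8-Cd^{-1/3})\frac{\Delta^2}{d}\le\liminf_{T\to\infty}\frac{-\log\mathcal R_T}{T}\le\limsup_{T\to\infty}\frac{-\log\mathcal R_T}{T}\le\Big(8+\frac Cd\Big)\frac{\Delta^2}{d}.$$
*The first inequality is attained without knowing $\Delta$. Learners whose schedule is a deterministic function of the attributes and $T$ have worst-case exponent at most $(2+C/d)\Delta^2/d$.*

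## 5 Block-and-anchor sampling for ordering (BASO)

We use two classical subroutines.

The first is a minimum-distance estimator in the style of Yatracos (1985); see also Devroye and Lugosi (2001). Given a distribution $P$ on pairs, draw and compare $m$ independent pairs, obtaining attribute differences $z_k$ and outcomes $Y_k\in\{0,1\}$. Define
$$D(\theta)=\sup_{v\in\mathbb R^d}\Big|\frac1m\sum_{k=1}^mY_k\mathbf 1[v^\top z_k>0]-\mathbb E_{z\sim P}\big[\sigma(\theta^\top z)\mathbf 1[v^\top z>0]\big]\Big|.$$
The routine $\mathrm{Fit}(P,m)$ returns any $\theta$ with $D(\theta)\le\inf D+1/m$.

The second is a *D-optimal list* of length $M$ from a finite set of vectors. This is a list $z_1,\dots,z_M$, with repetitions allowed, that maximizes $\det\sum_kz_kz_k^\top$. Determinants and inverses are taken on the span of the set.

**Algorithm 1 (BASO).** The inputs are the attributes and $T$.

*Coarse stage.*

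1. Let $\theta_1=\mathrm{Fit}(P_1,\lfloor T/4\rfloor)$, where $P_1$ is uniform on all $n^2$ ordered pairs.
2. Form the blocks $B_k=\{i:\theta_1^\top x_i\in[k,k+2)\}$, $k\in\mathbb Z$. Each item lies in two blocks. Let $P_2$ choose block $k$ with probability $|B_k|/(2n)$, and then two independent uniform items from it. Let $\theta_2=\mathrm{Fit}(P_2,\lfloor T/4\rfloor)$.
3. Let $h_1$ orient a pair by $\theta_2$ if its items share a block, and by $\theta_1$ otherwise.

*Fine stage.* Put $J=n(\lceil\log_2n\rceil+7)$. A *probe* compares a pair $m_0=\lfloor T/(4J)\rfloor$ times and returns the logit $\hat u\in[-\infty,\infty]$ of the empirical win frequency.

4. Maintain an increasing list of *centers*, initially empty. For each item $i$, run a binary search in the list, using the signs of probes. If a probe returns $|\hat u|\le1$, assign $i$ to that center and stop. If none does, insert $i$ at the position found and assign it to itself. Write $\kappa(i)$ for the center of $i$.
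5. Probe each $i$ against every center $v$ at most three positions from $\kappa(i)$ in the final list. Call $(i,v)$ an *anchor* if $|\hat u|\le2$.
6. List all anchors, repeating some to reach $7n$ entries. Append a D-optimal list of $2n$ anchors. Compare each entry $z_k$ afresh $m=\lfloor T/(36n)\rfloor$ times, obtaining a frequency $\hat p_k$. Set
$$A=\sum_{k=1}^{9n}z_kz_k^\top,\qquad\hat\theta=A^{-1}\sum_{k=1}^{9n}z_k\,g(\hat p_k).$$
Here $g$ is the logit function on $[\sigma(-3),\sigma(3)]$, continued along its tangents outside that interval.
7. Define $h_2$ on $i<j$ as follows. If their centers are at least four positions apart, use the order of the centers. Otherwise, if $(i,\kappa(j))$ is not an anchor, use the sign of its probe from line 5. Otherwise, use the sign of $\hat\theta^\top z_{ij}$.

*Output.*

8. Return $h_2$ if it disagrees with $h_1$ on at most a fraction $2/n$ of the pairs. Otherwise return $h_1$.

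Ties are broken arbitrarily. If $T<4$, then $h_1$ is arbitrary. If the fine stage cannot be run, set $h_2=h_1$. If a linear ordering is required, replace the output by the nearest strict ordering induced by a parameter vector. By the triangle inequality, this at most doubles the error.

### 5.1 Attaining the sharp exponent

The learner for Theorem 3 ends with a short correction phase, in the spirit of feedback coding (Yamamoto and Itoh, 1979). This phase combines uncertainty sampling (Lewis and Gale, 1994) with least-mean-squares updates.

**Algorithm 2.** Put $\eta=d^{-1/3}$, $M=d^2+d-1$, $K=\lceil\eta d^2\rceil$ and $m=\lfloor(1-\eta)T/(M+K)\rfloor$.

1. Compare every pair $\lfloor\eta T/\binom n2\rfloor$ times. Call it *close* if its win frequency is within $\eta$ of $1/2$. Orient all other pairs by majority, and stop if none is close.
2. To *measure* a close pair, compare it afresh $m$ times, clip the frequency to $[1/2-2\eta,1/2+2\eta]$, and take its logit. Measure each entry of a D-optimal list of $M$ close pairs. Let $A$ be the sum of $zz^\top$ over the list, and $\theta^0$ the least-squares estimate.
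3. For $k=0,\dots,K-1$, choose the close pair $z$ minimizing $|z^\top\theta^k|$, and call the minimum $a_k$. Measure $z$, obtaining $\hat u$, and set
$$\theta^{k+1}=\theta^k+A^{-1}z(\hat u-z^\top\theta^k).$$
4. Orient the close pairs by the iterate $\theta^k$, $k<K$, with the largest $a_k$.

### 5.2 Ordering items out-of-sample

The coarse stage also yields a model for new items.

**Corollary 1.** *Suppose the attributes are i.i.d. from a distribution under which $\theta_*^\top x$ has a density bounded by $\gamma$. Among parameters inducing a strict ordering of the pool, choose one that disagrees least with $h_1$. With probability at least $1-5e^{-t}$, its probability of misordering two fresh items is at most*
$$C(1+\gamma)\sqrt{(d+t)/T}+C\sqrt{(d+t)/n}.$$

## 6 Comparison with other sampling strategies

For $d=3$ and $\Delta_*\ge1/(4n)$, the two rounds of the coarse stage give expected error $O(T^{-1/2})$. One round cannot do this.

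**Proposition 1.** *Let $n$ be a multiple of $4\lceil T^{1/3}\rceil$. There are $n$ items in $\mathbb R^3$ such that every non-adaptive learner, possibly randomized, has $\mathbb ER(h)\ge cT^{-1/3}$ for some $\theta_*$ with $\Delta_*\ge1/(4n)$.*

GURO selects the pair maximizing $\dot\sigma(\theta_t^\top z_{ij})\|z_{ij}\|_{\mathbf H_t^{-1}}$. Here $\theta_t$ is the maximum likelihood estimate and $\mathbf H_t=\sum_{k\le t}\dot\sigma(\theta_t^\top z_k)z_kz_k^\top$. Rules based on estimated variances can undersample after an unlucky start (Antos et al., 2010). For GURO, this rules out exponential decay.

**Proposition 2.** *Run unregularized GURO after comparing each pair $k\ge4$ times. On a fixed instance with three items in $\mathbb R^2$, there is $c_k>0$ such that $P(R\ge2/3)\ge c_ke^{-C\sqrt T}$ for all $T\ge3k$.*

## 7 Conclusion

We have determined the minimax ordering error at every budget up to universal constants, and the leading constant of its large-budget exponent in high dimension. Adaptive sampling makes these rates independent of the score range.

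Our results concern the number of comparisons. We do not know a polynomial-time implementation of the minimum-distance step. The exact exponent at each fixed dimension also remains to be determined.

## Appendix A. Notation and tools

Write $\tau=T\Delta_*^2=sd$, $\|z\|_A^2=z^\top Az$ and $v_+=\max\{v,0\}$. The standard basis is $e_1,\dots,e_d$. Besides the Hoeffding, bounded-difference and Dvoretzky–Kiefer–Wolfowitz inequalities, we use three standard facts.

**VC inequality** (Boucheron et al., 2013, Section 13.3, with bounded differences). Consider $m$ i.i.d. observations and a class of indicators of VC dimension at most $d$. The largest deviation of an empirical mean from its expectation has mean at most $C\sqrt{d/m}$. It is at most $C\sqrt{(d+t)/m}$ with probability at least $1-e^{-t}$.

**Convex concentration** (ibid., Theorem 6.10). If $f$ is a convex, $L$-Lipschitz function of independent $[0,1]$-valued variables, then $P(f\ge\mathbb Ef+v)\le e^{-v^2/(2L^2)}$ for $v>0$.

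**Change of measure** (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Every event $E$ satisfies $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. For adaptive sampling, $\mathrm{KL}(P,P')$ is the sum of the single-comparison divergences, weighted by the expected comparison counts under $P$.

The following exchange bound is also known (see Madan et al., 2019). We include its short proof.

**Lemma 3.** *Let $z_1,\dots,z_M$ be a D-optimal list from a finite set $\mathcal Z\subset\mathbb R^d$, with $M\ge d$, and let $A=\sum_kz_kz_k^\top$. Then $\|z\|_{A^{-1}}^2\le d/(M-d+1)$ for all $z\in\mathcal Z$.*

*Proof.* Let $d'\le d$ be the dimension of the span and $\ell=\|z\|^2_{A^{-1}}$. Replacing $z_k$ by $z$ multiplies the determinant by
$$(1+\ell)(1-\|z_k\|^2_{A^{-1}})+(z^\top A^{-1}z_k)^2\le1.$$
Summing over $k$ gives $(1+\ell)(M-d')+\ell\le M$. Hence $\ell\le d'/(M-d'+1)$. ∎

## Appendix B. Proofs of Lemmas 1–2, Theorem 1 and Corollary 1

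### B.1 Proof of Lemma 1

The claim is trivial for $T<4$, so assume $T\ge4$.

**Step 1. Estimating the probabilities.** Let $\theta=\mathrm{Fit}(P,m)$. The indicators $(z,Y)\mapsto Y\mathbf 1[v^\top z>0]$ have VC dimension at most $d$. Thus $D(\theta_*)\le C\sqrt{(d+t)/m}$ with probability at least $1-e^{-t}$.

Since $\sigma$ is increasing, the sets where $\sigma(\theta^\top z)-\sigma(\theta_*^\top z)$ is positive and negative are the halfspaces with $v=\pm(\theta-\theta_*)$. Therefore
$$\mathbb E_P|\sigma(\theta^\top z)-\sigma(\theta_*^\top z)|\le2D(\theta)+2D(\theta_*)\le4D(\theta_*)+2/m.$$
For $a=1,2$, put $w^a_{ij}=|\sigma(\theta_a^\top z_{ij})-p_{ij}|$ and $\eta_a=\mathbb E_{P_a}w^a$. Explicitly, summing over nonempty blocks,
$$\eta_1=\frac1{n^2}\sum_{i,j}w^1_{ij},\qquad\eta_2=\frac1{2n}\sum_k\frac1{|B_k|}\sum_{i,j\in B_k}w^2_{ij}.$$
Apply the bound to the first round, and conditionally to the second. With probability at least $1-2e^{-t}$, both $\eta_a$ are at most $C\sqrt{(d+t)/T}$.

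**Step 2. Pairs sharing no block.** Such a pair has $|\theta_1^\top z_{ij}|>1$. If it is inverted, then $w^1_{ij}\ge\sigma(1)-1/2$. There are at most $Cn^2\eta_1$ such inversions.

**Step 3. Pairs within a block.** Fix a block $B$ and an item $v\in B$. Call $i\in B$ *far* if $|y_i-y_v|>3$. Since $|\theta_1^\top z_{iv}|<2$, a far item has $w^1_{iv}\ge\sigma(3)-\sigma(2)>1/15$. At most $15|B|\sum_{i\in B}w^1_{iv}$ pairs of $B$ therefore contain a far item.

Now let $i,j\in B$ be inverted, with $y_i>y_j$ and neither item far. Then $\sigma(\theta_2^\top z_{iv})\le\sigma(\theta_2^\top z_{jv})$, so
$$w^2_{iv}+w^2_{jv}\ge p_{iv}-p_{jv}\ge\dot\sigma(3)(y_i-y_j).$$
Charge the pair to the endpoint with the larger error. A pair charged to $i$ has its other endpoint within score distance $2w^2_{iv}/\dot\sigma(3)$ of $i$. Thus $i$ receives at most $n(\nu+C\gamma w^2_{iv})$ charges.

These bounds hold for every $v\in B$. Averaging over $v$, the number of inversions within $B$ is at most
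$$15\sum_{i,v\in B}w^1_{iv}+n\nu|B|+\frac{Cn\gamma}{|B|}\sum_{i,v\in B}w^2_{iv}.$$
Each item lies in two blocks. Summing over blocks and adding Step 2 gives $R(h_1)\le C(\eta_1+\nu+\gamma\eta_2)$. ∎

### B.2 Proof of Lemma 2

Take $s\ge C_0$ with $C_0$ sufficiently large. By (1), $T\ge\tau n^2$. Hence $m\ge cT/n$ and $m_0\ge c\tau n/\log(2n)\ge c\tau\log(2n)$.

**Step 1. The probes are accurate.** At most $J$ probes are made. By Hoeffding's inequality, applied conditionally to each, all their frequencies are within $\dot\sigma(3)/4$ of the truth except with probability $2Je^{-cm_0}\le e^{-c\tau}$. From now on, condition on a probe history with this accuracy.

For a probe with true logit $u$ and any threshold $b\in[-2,2]$, the inequality $\hat u\ge b$ implies $u\ge b-1/4$. Likewise, $\hat u\le b$ implies $u\le b+1/4$. An unsuccessful binary search probes the new item against its neighbors in the list. By induction, consecutive centers have increasing scores with gaps of at least $3/4$. Furthermore:

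- Every item is within $5/4$ of its center, so $(j,\kappa(j))$ is always an anchor.
- Every anchor has true logit at most $9/4$ in absolute value.
- A non-anchor probed in line 5 has true logit at least $7/4$ in absolute value, with the sign of its probe.

Since $4\cdot\frac34>2\cdot\frac54$ and $\frac74>\frac54$, the first two rules in line 7 make no errors.

**Step 2. Counting inversions.** Index the anchors by their first positions $l$ in the list, and let $\zeta_l=z_l^\top(\hat\theta-\theta_*)$. A pair decided by the third rule satisfies $z_{ij}=z_{i,\kappa(j)}-z_{j,\kappa(j)}$, a difference of two anchors. If it is inverted, (1) shows that one of these anchors has $|\zeta_l|\ge2\Delta_*|r_i-r_j|$. Charge the pair to that anchor. An anchor $(i,v)$ is charged only by pairs containing $i$. Hence
$$\binom n2R(h_2)\le2\sum_l\Big\lfloor\frac{|\zeta_l|}{2\Delta_*}\Big\rfloor. \tag{2}$$

**Step 3. Linearization.** Let $p_k$ be the win probability of entry $k$, and put $\delta_k=\hat p_k-p_k$ and $W_{lk}=z_l^\top A^{-1}z_k$. The matrix $W$ consists of rows of an orthogonal projection, so $\|W\|_{\rm op}\le1$. Lemma 3 and $d\le n$ give
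$$\sum_kW_{lk}^2=\|z_l\|^2_{A^{-1}}\le d/n.$$
We have $g(p_k)=\theta_*^\top z_k$, and $g'$ is bounded and Lipschitz with universal constants. Put $L_l=\sum_kW_{lk}g'(p_k)\delta_k$. Taylor's theorem and Cauchy–Schwarz give
$$\max_l|\zeta_l-L_l|\le C\sqrt{d/n}\,\|\delta\|_4^2.$$

As a function of the independent binary outcomes, $\|\delta\|_4$ is convex and $m^{-1/2}$-Lipschitz. Its mean is at most $Cn^{1/4}m^{-1/2}$, since $\mathbb E\delta_k^4\le C/m^2$. By convex concentration, with probability at least $1-e^{-t}$,
$$\max_l|\zeta_l-L_l|\le C\sqrt{\frac dn}\,\frac{\sqrt n+t}{m}\le\frac{Cn(d+t)}T\le C\Delta_*\frac{d+t}{\tau}.$$
Choose $t$ to be a small constant multiple of $\tau$. As $d/\tau\le1/C_0$, we obtain $\max_l|\zeta_l-L_l|\le\Delta_*/2$ except with probability $e^{-c\tau}$.

On this event, $|\zeta_l|\ge2\Delta_*$ implies $|L_l|-\Delta_*\ge|\zeta_l|/4$. Using $\lfloor v\rfloor\le v^2\mathbf 1[v\ge1]$ in (2), we get
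$$nR(h_2)\le32F^2,\qquad F:=\Big(\frac1{n\Delta_*^2}\sum_l(|L_l|-\Delta_*)_+^2\Big)^{1/2}. \tag{3}$$

**Step 4. Concentration of $F$.** In $L_l$, the squared coefficients of the binary outcomes sum to at most $Cd/(nm)\le C\Delta_*^2/s$. Hoeffding's inequality gives
$$\mathbb E(|L_l|-\Delta_*)_+^2\le\int_0^\infty4v\,e^{-cs(1+v^2/\Delta_*^2)}\,dv\le C\Delta_*^2e^{-cs}.$$
There are at most $7n$ anchors, so $\mathbb EF^2\le Ce^{-cs}$.

Up to scaling, $F$ is the Euclidean distance from the vector $(L_l)$ to a cube. It is therefore convex in the outcomes. Since $\|W\|_{\rm op}\le1$, its Lipschitz constant is at most $C/(\Delta_*\sqrt{nm})\le C/\sqrt\tau$. For $u\ge128\,\mathbb EF^2$,
$$P(32F^2\ge u)\le P\big(F\ge\mathbb EF+\sqrt{u/128}\big)\le e^{-c\tau u}.$$
Combine these bounds with (3) and add the two exceptional probabilities $e^{-c\tau}$. Since $\tau\ge s$ and $u\le1$, both claims follow. ∎

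### B.3 Proof of Theorem 1

Put $X=nR(h)$, $X_a=nR(h_a)$ and $u=n\epsilon$. By line 8 and the triangle inequality, $X\le X_1+2$ always, and $X=X_2$ whenever $X_1,X_2\le1$. Consequently,
$$X\le3\min\{X_2,1\}+3X_1\mathbf 1[X_1>1]. \tag{4}$$

Lemma 1 provides a universal $K_0$ with $P(X_1>K_0\sqrt{(d+t)/\tau})\le2e^{-t}$. Thus $\mathbb EX_1\le C/\sqrt s$, and
$$P(X_1>v)\le2e^{-\tau v^2/(2K_0^2)}\qquad\text{for }v\ge K_0\sqrt{2/s}. \tag{5}$$
If $X\ge u\ge4$, then $X_1>u/3$. Therefore
$$P(X\ge u)\le2e^{-c\tau u^2}\qquad\text{for }u\ge\max\{4,3K_0\sqrt{2/s}\}. \tag{6}$$
In this range $1/d+u+u^2\le3u^2$, so (6) has the required form. Let $s_0=\max\{1,C_0,2K_0^2\}$.

**Case 1: $s\le s_0$.** For a large enough constant in $\epsilon_T$, the quantity $n\epsilon_T$ exceeds both $\mathbb EX_1+2$ and the threshold in (6). Both claims follow.

**Case 2: $s>s_0$.** Now (5) holds for $v\ge1$ and (6) holds for $u\ge4$. By (4), (5) and Lemma 2, $\mathbb EX\le C'e^{-c's}$, where we may take $C'\ge4C_0$ and $c'\le c_0$.

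Suppose $C'e^{-c's/2}\le u\le4$. Markov's inequality gives $P(X\ge u)\le e^{-c's/2}$. By (4), we also have
$$P(X\ge u)\le P(X_1>1)+P(X_2\ge u/4)\le Ce^{-c\tau u}.$$
The geometric mean of these two bounds has the required form, because $s=\tau/d$ and $u^2\le4u$. Finally, $C'e^{-c's/2}\le Cs^{-1/2}e^{-c's/4}$, which is at most $n\epsilon_T$ for suitable constants. ∎

### B.4 Proof of Corollary 1

By the Dvoretzky–Kiefer–Wolfowitz inequality, the scores are $(\sqrt{2t/n},2\gamma)$-spread with probability at least $1-2e^{-t}$. Apply Lemma 1 conditionally on the pool. The chosen parameter has in-sample error at most $2R(h_1)$, since $\theta_*$ is a candidate.

The in-sample error is a U-statistic with kernel $\mathbf 1[(\theta^\top z)(\theta_*^\top z)\le0]$, where $z=x-x'$. These kernels have VC dimension at most $d$. Following Clémençon et al. (2008), write the U-statistic as an average, over permutations, of means over $\lfloor n/2\rfloor$ disjoint pairs. Jensen's inequality and the VC inequality bound its expected uniform deviation by $C\sqrt{d/n}$. Changing one item changes this deviation by at most $2/n$. It is therefore at most $C\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$. A union bound finishes the proof. ∎

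## Appendix C. Proof of Theorem 2

**Step 1. Preliminaries.** Suppose $\theta$ and $\theta'$ orient a set $\mathcal F$ of pairs oppositely. Let $\mathrm{err}_{\mathcal F}$ count the errors on $\mathcal F$ relative to the parameter generating the data. Each pair of $\mathcal F$ is wrong under exactly one of the two parameters. The change-of-measure inequality thus gives
$$\mathbb E_\theta\,\mathrm{err}_{\mathcal F}+\mathbb E_{\theta'}\,\mathrm{err}_{\mathcal F}\ge\tfrac12|\mathcal F|e^{-\mathrm{KL}},\qquad\max_{\vartheta\in\{\theta,\theta'\}}P_\vartheta\big(\mathrm{err}_{\mathcal F}\ge|\mathcal F|/2\big)\ge\tfrac14e^{-\mathrm{KL}}. \tag{7}$$

The divergence between Bernoulli laws with logits $u$ and $v$ is at most $(u-v)^2/8$, since $\dot\sigma\le1/4$.

Put $a=5\Delta$. If consecutive scores differ by at least $a$, then $\Delta_*\ge\Delta$. Indeed, concavity and $\sigma(5/4)>3/4$ give $\sigma(5v)-1/2\ge v$ on $[0,1/4]$.

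**Step 2. The instances.** Fix integers $1\le b\le n/2$ and $1\le q\le\lceil d/4\rceil$, and note that $q\le d-1$. In each complete consecutive run of $2b$ items, match each item $i$ in the first half with $i+b$. This gives $b\lfloor n/(2b)\rfloor\ge\lceil n/4\rceil\ge q$ matches. Divide them as evenly as possible into $q$ groups, each with at least $n/(8q)$ matches.

Give the two items of a match $(i,i+b)$ in group $k$ the attributes
$$(i+b/2)e_d\pm(b/2)e_k.$$
An unmatched item $i$ has attribute $ie_d$. For $\omega\in\{-1,1\}^q$, let $\theta_\omega=a(e_d+\sum_k\omega_ke_k)$. The scores are always a permutation of $a,2a,\dots,na$. Thus $\Delta_*\ge\Delta$, and the score range is at most $5/4$.

Flipping $\omega_k$ moves each item of group $k$ by $b$ ranks, so each such item belongs to at least $b$ reversed pairs. The set $\mathcal F_k(\omega)$ of reversed pairs therefore has size at least $bn/(8q)$. For fixed $\omega$, a pair lies in at most two of these sets.

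A flip changes any logit by at most $2ab$, and each comparison involves at most two groups. Hence the divergences from $\omega$ to its $q$ neighbors satisfy
$$\frac1q\sum_k\mathrm{KL}_k(\omega)\le\frac{25T\Delta^2b^2}q. \tag{8}$$

**Step 3. The mean.** Take $q=\lceil d/4\rceil$. As in Assouad's method, average the first inequality in (7) over $\omega$ and sum over $k$. By (8) and Jensen's inequality, the average expected number of inversions is at least $(bn/64)e^{-100\bar sb^2}$. Some instance therefore has
$$\mathbb ER(h)\ge\frac b{32n}e^{-100\bar sb^2}.$$
Choose $b=1$ if $\bar s\ge1$, and $b=\min\{\lfloor n/2\rfloor,\lfloor\bar s^{-1/2}\rfloor\}$ otherwise. This proves (a).

**Step 4. The tail.** Put $u=n\epsilon$. If $b/q\ge8u$, then $|\mathcal F_k(\omega)|/2\ge\epsilon\binom n2$. Fix $\omega$ and choose $k$ with the smallest divergence. By (7) and (8), some instance has
$$P(R(h)\ge\epsilon)\ge\tfrac14e^{-25T\Delta^2b^2/q}.$$
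If $8u\ge1$, take $q=1$ and $b=\lceil8u\rceil\le16u\le n/2$, so that $b^2/q\le256u^2$. Otherwise take $b=1$ and $q=\min\{\lceil d/4\rceil,\lfloor1/(8u)\rfloor\}$, so that $b^2/q\le4/d+16u$. This proves (b). ∎

## Appendix D. Proof of Theorem 3

Since $P(R>0)/\binom n2\le\mathbb ER\le P(R>0)$, it suffices to study $P(R>0)$. We first analyze Algorithm 2, for which $\eta\le1/5$, with $T$ large enough that all batch sizes are positive.

**Step 1. Finding the close pairs.** By (1), $\binom n2^{-1}\ge(n-1)^{-2}\ge4\Delta_*^2$. Also $\eta^3=1/d$. Hoeffding's inequality shows that all frequencies in line 1 are within $\eta$ of the truth, except with probability $Cn^2e^{-8s}$. Condition on such an outcome. Every majority decision is then correct, and every close pair has $|p-1/2|\le2\eta$.

Replace $\theta_*$ by its projection onto the span of the close pairs. For each of the $M+K$ measurements, let $\delta$ be the error of the unclipped frequency and $\xi$ the error of the returned logit. The derivative bound for the logit on the clipping interval gives
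$$|\xi|\le\frac{4|\delta|}{1-16\eta^2}. \tag{9}$$
Let $\Xi$ be the sum of $\xi^2$ over all measurements.

**Step 2. An error requires large total noise.** Put $\phi_k=\theta^k-\theta_*$. Least squares is an orthogonal projection, so $\|\phi_0\|_A^2$ is at most the sum of $\xi^2$ over the first $M$ measurements. By Lemma 3, every close pair has $\|z\|^2_{A^{-1}}\le1/d$.

Let $z$ be the pair chosen at iteration $k$, let $\xi_k$ be its measurement error, and put $v_k=z^\top\phi_k$. Then
$$\|\phi_{k+1}\|_A^2=\|\phi_k\|_A^2+2v_k(\xi_k-v_k)+\|z\|^2_{A^{-1}}(\xi_k-v_k)^2\le\|\phi_k\|_A^2+\xi_k^2-v_k^2.$$
This is the standard least-mean-squares energy inequality (Hassibi et al., 1996). Summing it shows that $\|\phi_k\|_A^2\le\Xi$ for every $k$, and that $\sum_{k<K}v_k^2\le\Xi$.

Put $\mu=4\Delta_*$ and $\bar a=\max_{k<K}a_k$. Every true logit has magnitude at least $\mu$, so $|v_k|\ge\mu-\bar a$ for all $k<K$. Hence
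$$\mu-\bar a\le\sqrt{\Xi/K}\le\eta\sqrt{\Xi/d}.$$
The selected iterate $\theta^k$ gives every close pair a logit of magnitude at least $\bar a$. If it misorders a close pair $z$, then
$$\mu+\bar a\le|z^\top\phi_k|\le\sqrt{\Xi/d}.$$
Adding the two inequalities gives $\Xi\ge64d\Delta_*^2/(1+\eta)^2$. By (9), an error therefore implies
$$\sum\delta^2\ge\frac{4d\Delta_*^2(1-16\eta^2)^2}{(1+\eta)^2}. \tag{10}$$

**Step 3. The probability of that noise.** Given the past, Hoeffding's lemma gives $\mathbb Ee^{\lambda\delta}\le e^{\lambda^2/(8m)}$. With an independent standard Gaussian $Z$, it follows conditionally that
$$\mathbb Ee^{2(1-\eta)m\delta^2}=\mathbb Ee^{2\sqrt{(1-\eta)m}\,Z\delta}\le\mathbb Ee^{(1-\eta)Z^2/2}=\eta^{-1/2}.$$
Iterating yields $\mathbb E\exp(2(1-\eta)m\sum\delta^2)\le\eta^{-(M+K)/2}$. Apply Markov's inequality to (10), use $M+K\le(1+2\eta)d^2$, and add the failure probability from Step 1. This gives
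$$P(R>0)\le C_{n,d}\exp\big(-(8-C\eta)T\Delta_*^2/d\big),$$
where $C_{n,d}$ depends only on $n$ and $d$. The first inequality of the theorem follows.

**Step 4. The converse.** For $k<d$, let $x_{2k-1}=2ke_d$ and $x_{2k}=2ke_d+e_k$, and call these two items twins. Let $x_i=ie_d$ for the remaining items. Take $\theta=(a\omega,L)$, where $\omega\in\{-1,1\}^{d-1}$ and $\sigma(a)=1/2+\Delta$. For large $L$, we have $\Delta_*=\Delta$. As $L\to\infty$ with $T$ fixed, comparisons between non-twins become deterministic, with outcomes independent of $\omega$, and their total contribution to the divergence tends to zero.

Fix $\omega$. Some twin pair is compared at most $T/(d-1)$ times in expectation. Flipping its sign gives a divergence per comparison of
$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{8\Delta^2}{1-4\Delta^2}.$$
Apply (7) and let $L\to\infty$. The supremum of $P(R>0)$ over instances is at least
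$$\frac14\exp\Big(-\frac{8T\Delta^2}{(d-1)(1-4\Delta^2)}\Big).$$
Since $\Delta\le1/(8d)$, this proves the last inequality in the display of the theorem.

A fixed schedule compares some twin pair $N\le T/(d-1)$ times. Grant it one extra comparison if needed to make $N$ even. An exactly balanced outcome sequence is equally likely under both signs. These sequences have total probability at least $(1-4\Delta^2)^{N/2}/(N+1)$. As $L\to\infty$, the worst-case error probability is at least half this quantity. The exponent is therefore at most $-\log(1-4\Delta^2)/(2(d-1))\le(2+C/d)\Delta^2/d$. ∎

## Appendix E. Proofs of Propositions 1 and 2

### E.1 Non-adaptive sampling

Put $G=\lceil T^{1/3}\rceil$, $b=n/(4G)$ and $a=5/(4n)$. The attributes are the triples
$$(\iota,k,l)\in\{0,1\}\times\{1,\dots,2G\}\times\{1,\dots,b\}.$$
For $j\in\{1,\dots,G\}$ and $\omega=\pm1$, take $\theta=(Lj+\omega ab,L,a)$. The score of an item is
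$$L(j\iota+k)+a(\omega b\iota+l).$$
For large $L$, consecutive scores differ by at least $a$. Step 1 of Appendix C then gives $\Delta_*\ge1/(4n)$.

Let $\mathcal F_j$ consist of the pairs $\{(1,k,l),(0,k+j,l')\}$. Flipping $\omega$ reverses all of them, and $|\mathcal F_j|\ge Gb^2\ge\binom n2/(8G)$. For any other pair, the divergence caused by the flip is zero or tends to zero as $L\to\infty$.

The sets $\mathcal F_j$ are disjoint, and the law of a non-adaptive schedule does not depend on $\theta$. Some $\mathcal F_j$ thus receives at most $T/G$ comparisons in expectation. For this $j$ and large $L$,
$$\mathrm{KL}\le\frac{Ta^2b^2}{2G}+o(1)=\frac{25T}{512G^3}+o(1)\le1.$$
By (7), one of the two signs has $\mathbb ER(h)\ge c/G$. ∎

### E.2 GURO

Take $x_1=e_1$, $x_2=0$, $x_3=e_2$ and $\theta_*=(0.1,0.2)$, so that item 3 is best. Generate in advance an independent outcome sequence for each pair. Put $K=k+\lceil8\sqrt T\rceil$ and consider the event on which both of the following hold.

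- Against each opponent, item 3 wins the first comparison and loses the next $K-1$.
- For every $N\ge4$, items 1 and 2 each win at least $1+N/10$ of their first $N$ mutual comparisons.

The second condition has positive probability, independent of $T$. To see this, prescribe a long alternating start, and apply Hoeffding's inequality and a union bound to the rest. The whole event therefore has probability at least $c\,(0.4)^{2K}\ge c_ke^{-C\sqrt T}$.

Work on this event after the initial $3k$ comparisons. Let $N_{ij}$ be the current counts, $\hat p_{ij}$ the fitted probabilities, and $w$ the number of wins of item 1 over item 2. As long as $N_{31},N_{32}\le K$, the maximum likelihood estimate exists, because each pair has produced both outcomes, and its score equations read
$$N_{31}\hat p_{31}+N_{32}\hat p_{32}=2,\qquad N_{12}\hat p_{12}=w-1+N_{31}\hat p_{31}.$$
Thus $\hat p_{3j}<2/N_{3j}$ and $\hat p_{12}\in[0.1,0.9]$.

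We have $\|e_1\|^2_{\mathbf H_t^{-1}}\ge1/(e_1^\top\mathbf H_te_1)\ge4/T$. The squared GURO criterion of pair $(1,2)$ is therefore at least $4(0.09)^2/T>1/(32T)$.

On the other hand, $\mathbf H_t\succeq N_{3j}\hat p_{3j}(1-\hat p_{3j})z_{3j}z_{3j}^\top$. The squared criterion of pair $(3,j)$ is therefore at most $\hat p_{3j}/N_{3j}<2/N_{3j}^2$. This pair can be selected only while $N_{3j}<8\sqrt T$, so by induction neither count ever exceeds $K$.

At time $T$ we have $\hat p_{3j}<2/k\le1/2$ for $j=1,2$. Item 3 is ranked last, and two of the three pairs are inverted. ∎
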